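\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\O}{\mathcal{O}}
\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}

\begin{document}

\noindent THE EXACT ORDER OF THE LINEARIZATION ERROR OF THE BRESLOW ESTIMATOR
UNDER ADAPTIVE CENSORING
\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

For independent subjects, the Breslow estimator has a linear representation with a remainder
of order $n^{-1}$. We show that this rate does not extend to non-informative censoring that
depends on the data collected so far in a trial with staggered entry. If the risk set averages
converge at the usual rate $n^{-1/2}$, the worst-case remainder has exact order $n^{-3/4}$.
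If each planned follow-up time may be prolonged by at most $h_n$, where $h_n\to0$ and
$nh_n\to\infty$, the worst-case order is $(h_n/n)^{1/2}$, and we determine all possible limits of
the rescaled remainder. Without knowledge of the censoring rule, no estimator improves on this
order uniformly over a shrinking neighborhood of the baseline hazard. The results concern a
compact interval that ends before the planned follow-up does and carries some censoring.
We assume exponential moments for the covariates, a continuous positive baseline hazard, and a
bounded conditional density for the planned censoring times.
\vskip 4mm

\noindent 1. INTRODUCTION

In the regression model of Cox (1972), the baseline cumulative hazard $\Lambda_0$ is usually
estimated by the Breslow estimator $\Lambda_n$. Its first order theory can be found in
Tsiatis (1981) and Andersen et al.\ (1993). Procedures that smooth or isotonize $\Lambda_n$
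need more. One replaces $\Lambda_n-\Lambda_0$ by an average of influence functions, and the
error of this replacement has to be well below $n^{-1/2}$.

For the Kaplan--Meier estimator, Lo and Singh (1985) bounded the error by
$(n^{-1}\log n)^{3/4}$ and Lo et al.\ (1989) by $n^{-1}\log n$, both almost surely. For the
Breslow estimator, Lopuha\"a and Nane (2013) obtained $\O_p(n^{-1}a_n^{-1})$ for every
$a_n\to0$, which is equivalent to $\O_p(n^{-1})$. Their argument rests on the monotonicity and
$\sqrt n$-consistency of the risk set average, together with a maximal inequality, and they
suggest that it carries over to related models. All these results concern independent subjects.

In a trial with staggered entry, however, the decision to stop following one subject may depend
on what has happened to others. Censoring of this kind is still non-informative: the likelihood
and the estimators keep their usual form. Large sample theory for staggered entry was developed
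by Sellke and Siegmund (1983), Slud (1984) and Bilias et al.\ (1997). Luo et al.\ (2013) allow
response dependent treatment allocation, and R\"uhl et al.\ (2023) study censoring triggered by
the number of events. This work aims at first order approximations. We know of no lower bound
for the linearization error under such censoring, nor of a determination of its order.

The present paper supplies both, under conditions (A1)--(A3) below and on an interval $[0,M]$
inside the planned range of follow-up. If the risk set averages converge at rate $\alpha_n$,
where $n^{-1/2}\le\alpha_n\to0$, the remainder is $\O_p((\alpha_n/n)^{1/2})$
(Theorem~\ref{th:upper}). Provided that some censoring occurs in $[0,M]$, this order is attained
for every such $\alpha_n$. Thus $\sqrt n$-consistent risk set averages guarantee the exponent
$3/4$ of Lo and Singh, and no more. The examples use a single look at the data. On the planned
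closing date, every subject still under observation is given a last visit within the next $h_n$
units of time. Each subject, taken alone, still follows the Cox model with conditionally
independent censoring. For $h_n\to0$ and $nh_n\to\infty$, Theorem~\ref{th:exact} identifies the
functions that can occur as limits of $(n/h_n)^{1/2}$ times the remainder, and hence the sharp
constant. It also shows that the rate $n^{-1}$ survives all such rules if and only if
$h_n=\O(n^{-1})$. By Theorem~\ref{th:minimax}, the loss cannot be repaired by changing the
estimator, if the rule is unknown and the bound is to hold uniformly over nearby continuous hazards.

The cause is that subjects who entered early have already passed the study times that a late
entrant is about to reach. One can therefore keep the late entrant in the risk set over a stretch
in which the others happened to have few failures. Our upper bounds use martingales in calendar
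time, as in Sellke and Siegmund (1983). The bound for arbitrary estimators uses perturbations
with random signs, in the manner of Ritov and Bickel (1990) and Robins et al.\ (2009), together
with a censoring rule that samples from a posterior, a device going back to Thompson (1933).

Section 2 describes the censoring schemes. Section 3 contains four lemmas and the results on the
Breslow estimator, and Section 4 treats arbitrary estimators.
\vskip 4mm

\noindent 2. MODEL, NOTATION, AND ASSUMPTIONS

Let $(X_i,C_i,Z_i)$, $i=1,\ldots,n$, be independent copies of $(X,C,Z)$, where $X$ is the survival
time, $C$ the \emph{planned} censoring time and $Z\in\mathbb R^p$ a covariate vector that is not
concentrated on an affine hyperplane. Given $Z$, the variables $X$ and $C$ are independent and $X$
has hazard $\lambda_0(u)W$, with $W=\e^{\beta_0'Z}$. Write $\{\cdot\}$ for an indicator,
$T=X\wedge C$, $\Delta=\{X\le C\}$ and $\bar W_n=n^{-1}\sum_iW_i$. The Nelson--Aalen estimator is
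covered by taking $W=1$ and omitting all terms that involve the regression parameter. We assume:
\begin{description}
\item (A1) The end point $\tau$ of the support of $C$ is finite, and $\lambda_0$ is continuous and
strictly positive on $[0,\tau+1]$.
\item (A2) For some $\varepsilon>0$,
$\sup_{|\beta-\beta_0|\le\varepsilon}\E[|Z|^2\e^{2\beta'Z}]<\infty$.
\item (A3) Given $Z=z$, $C$ has a density that is bounded uniformly in $z$.
\end{description}
Condition (A2) is that of Lopuha\"a and Nane (2013). Bounding $\e^{\eta|z|}$ by
$\sum_{j,\pm}\e^{\pm\eta\sqrt p\,z_j}$ and using the Cauchy--Schwarz inequality, we find $\eta>0$ with
\begin{equation}\label{eq:mom}
\E\big[(W+W^2)\e^{\eta|Z|}\big]<\infty .
\end{equation}
Fix $M\in(0,\tau)$. We write $\|\cdot\|$ for the supremum norm on $[0,M]$, and $\lesssim$ for an
inequality up to a constant that depends only on the model and on $M$. With $z^{\otimes k}$ equal
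to $1,z,zz'$ for $k=0,1,2$, put
\[
D^{(k)}(u)=\E\big[Z^{\otimes k}W\{T\ge u\}\big]
=\E\big[Z^{\otimes k}W\e^{-W\Lambda_0(u)}\PP(C\ge u\mid Z)\big],\qquad \Phi=D^{(0)}.
\]
These functions are Lipschitz on $[0,\tau]$, and $\Phi(M)>0$. Their empirical versions are denoted
by $D_n^{(k)}$ and $\Phi_n$.

Subject $i$ enters at calendar time $\tau-C_i$, so that $\tau$ is the planned closing date. Let
$\F_0$ be generated by all $(C_i,Z_i)$ and by an independent source of randomization. Let $\F_t$
contain, in addition, the history of all failures up to calendar time $t$. A \emph{scheme} is a
family of censoring times $C_i^*\in[0,\tau+1]$ such that each $\tau-C_i+C_i^*$ is an
$\F_t$-stopping time. Schemes may depend on $n$. One observes $T_i^*=X_i\wedge C_i^*$ and
$\Delta_i^*=\{X_i\le C_i^*\}$. Define
\[
D_n^{(k)*}(\beta,u)=\frac1n\sum_{i=1}^nZ_i^{\otimes k}\e^{\beta'Z_i}\{T_i^*\ge u\},
\qquad \Phi_n^*=D_n^{(0)*},
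\]
where the argument $\beta$ is omitted if $\beta=\beta_0$. We use three classes of schemes.
\begin{itemize}
\item A scheme is \emph{stable at rate} $\alpha_n$, where $n^{-1/2}\le\alpha_n\to0$, if
$\|D_n^{(k)*}-D^{(k)}\|=\O_p(\alpha_n)$ for $k=0,1,2$.
\item It has \emph{window} $h_n$, where $0<h_n\le1$ and $h_n\to0$, if $C_i\le C_i^*\le C_i+h_n$ for
all $i$.
\item A scheme with window $h_n$ is a \emph{one-look scheme} if the $C_i^*$ are functions of the
randomization and of $\mathcal D_n=(T_i,\Delta_i,Z_i,C_i)_{i\le n}$, the data available at calendar
time~$\tau$.
\end{itemize}
A scheme with window $h_n$ is stable at rate $h_n+n^{-1/2}$. Indeed,
\[
|D_n^{(k)*}(u)-D_n^{(k)}(u)|\le\frac1n\sum_{i=1}^n|Z_i|^kW_i\{u-h_n\le C_i<u\},
\]
and the right hand side has mean $\O(h_n)$. Both this average and $D_n^{(k)}$ are uniformly within
$\O_p(n^{-1/2})$ of their means, since they are indexed by VC classes with square integrable
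envelopes (van der Vaart and Wellner, 1996, Theorem 2.14.1).

In a one-look scheme, $C_i^*$ affects $(T_i^*,\Delta_i^*)$ only if $\Delta_i=0$. We may therefore
compute $C_i^*$ with $(T_i,\Delta_i)$ replaced by $(C_i,0)$, and this version of $C_i^*$ is
independent of $X_i$ given $Z_i$. What is lost is the independence between subjects.

For two schemes $C_i'\le C_i''$, define a function $\Psi$ and signed measures $q_i$ and $Q$ by
\begin{equation}\label{eq:PsiQ}
\begin{gathered}
q_i(J)=\{X_i\in J\}-W_i\int_J\{u\le X_i\}\lambda_0(u)\,\dd u,\\
\Psi(u)=\frac1n\sum_{i=1}^nW_i\{C_i'<u\le C_i''\wedge X_i\},\qquad
Q(J)=\frac1n\sum_{i=1}^nq_i\big(J\cap(C_i',C_i'']\big).
\end{gathered}
\end{equation}
For $u>0$, the choices $(0,C_i)$ and $(0,C_i^*)$ give $\Psi=\Phi_n$ and $\Psi=\Phi_n^*$. We call
the corresponding measures $Q_n$ and $Q_n^*$. If $N_n$ and $N_n^*$ put mass $1/n$ at each failure
time in the planned and in the actual data, then $\dd Q_n=\dd N_n-\Phi_n\lambda_0\,\dd u$, and
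likewise with stars. When shifted to calendar time, the $q_i$ are orthogonal counting process
martingales. Hence, for a bounded deterministic function $f$,
\begin{equation}\label{eq:mart}
\E\int f\,\dd Q=0,\qquad \E\Big(\int f\,\dd Q\Big)^2\lesssim n^{-1}\sup f^2 .
\end{equation}
In study time $u$, the process $Q_n((0,u])$ is a martingale with predictable variation
$n^{-1}\int_0^u\Phi_n\,\dd\Lambda_0$, and $\Phi_n$ is predictable. These last facts need not hold
for $Q_n^*$ and $\Phi_n^*$. The martingale tools used below are in Chapter II of
Andersen et al.\ (1993).

Let $\hb$ maximize the partial likelihood of all $(T_i^*,\Delta_i^*,Z_i)$, with $\hb=0$ if there is
no unique maximizer. The Breslow estimator is
$\Lambda_n(x)=\int_0^x\dd N_n^*(u)/\Phi_n^*(\hb,u)$. We define the remainder $R_n$ by
\begin{equation}\label{eq:rep}
\Lambda_n(x)-\Lambda_0(x)
=\frac1n\sum_{i=1}^n\xi(T_i^*,\Delta_i^*,Z_i;x)-(\hb-\beta_0)'A_0(x)+R_n(x),
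\end{equation}
where
\[
\xi(t,\delta,z;x)=\frac{\delta\{t\le x\}}{\Phi(t)}
-\e^{\beta_0'z}\int_0^{x\wedge t}\frac{\dd\Lambda_0}{\Phi},
\qquad A_0(x)=\int_0^x\frac{D^{(1)}}{\Phi}\,\dd\Lambda_0 .
\]
For $C_i^*=C_i$ this is the representation of Lopuha\"a and Nane (2013). The arXiv version of
their theorem has a plus sign before the term with $A_0$, but their Taylor expansion gives the
minus sign used here. The average in \eqref{eq:rep} equals $\int_0^x\dd Q_n^*/\Phi$, so it has
mean zero under every scheme.
\vskip 4mm

\noindent 3. ORDER AND LIMITS OF THE REMAINDER

Conditions (A1)--(A3) are assumed in the four lemmas below. For a pair $(\Psi,Q)$ as in
\eqref{eq:PsiQ} and an interval $I$, let $\omega(Q,I)$ be the supremum of $|Q(J)|$ over intervals
$J\subset I$. Let $\omega(Q,I,v)$ be the same supremum restricted to intervals on which
$\Psi\le v$. Write $[f]_I$ for the sum of $\sup_I|f|$ and the total variation of $f$ on $I$.
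Since the level sets of a monotone function are intervals, the Jordan decomposition gives
\begin{equation}\label{eq:parts}
\Big|\int_If\,\dd Q\Big|\le[f]_I\,\omega(Q,I).
\end{equation}
For vector valued $f$ we apply this to each coordinate.

\begin{lemma}\label{lem:chain}
Let $(\Psi,Q)$ be as in \eqref{eq:PsiQ}. If the interval $I\subset[0,\tau+1]$ and the level $v>0$
are $\F_0$-measurable, then
\[
\E[\omega(Q,I,v)\mid\F_0]\lesssim(v|I|/n)^{1/2}.
\]
In particular, with $v=\bar W_n$, we have $\E\,\omega(Q,I)\lesssim(|I|/n)^{1/2}$ for deterministic $I$.
\end{lemma}

\begin{proof}
Condition on $\F_0$ and number the subjects in order of entry. Put
\[
Y_i(u)=\{C_i'<u\le C_i''\wedge X_i\},\qquad
Y_i^v(u)=Y_i(u)\Big\{\sum_{j\le i}W_jY_j(u)\le nv\Big\}.
\]
Then $\sum_iW_iY_i^v\le nv$ everywhere, and $Y_i^v(u)=Y_i(u)$ whenever $\Psi(u)\le v$. A subject
$j\le i$ reaches study time $u$ no later than subject $i$ does. Therefore
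$t\mapsto Y_i^v(t-\tau+C_i)$ is $\F_t$-predictable. For an interval $J$, it follows that
\[
\nu(J)=\sum_iY_i^v(X_i)\{X_i\in J\}\quad\text{and}\quad
\tilde\nu(J)=\int_J\sum_iW_iY_i^v\,\dd\Lambda_0\le nv\Lambda_0(J)
\]
are the terminal values of a counting process in calendar time and of its continuous compensator.
Hence $\E\nu(J)=\E\tilde\nu(J)$ and, for all real $s$,
\begin{equation}\label{eq:exp}
\E\exp\big(s\nu(J)-(\e^s-1)\tilde\nu(J)\big)\le1 .
\end{equation}
With $S=\nu-\tilde\nu$ and $a=nv\Lambda_0(I)$, it suffices to show that
$\E\sup_{J\subset I}|S(J)|\lesssim\sqrt a$. If $a\le1$, the left hand side is at most
$\E[\nu(I)+\tilde\nu(I)]\le2a\le2\sqrt a$.

If $a>1$, put $a_l=2^{-l}a$ and choose $L$ with $1\le a_L<2$. For $l=0,\ldots,L$, cut $I$ into
$2^l$ cells of equal $\Lambda_0$-measure, and let $S_l$ be the maximum of $|S|$ over these cells.
Take $s=\pm a_l^{-1/2}$ in \eqref{eq:exp} and use $\e^s-1-s\le s^2$ for $|s|\le1$. This gives
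$\E\exp(S_l/\sqrt{a_l})\le2^{l+1}\e$, so that $\E S_l\le(l+2)\sqrt{a_l}$. Every subinterval of $I$
is a disjoint union of at most two cells of each level and at most two pieces of cells of level
$L$. On a piece of such a cell $J$ we have $|S|\le\max(\nu(J),\tilde\nu(J))\le S_L+2$. Summation
over $l$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cross}
Let the scheme $(C_i^*)$ be stable at rate $\alpha_n$, and let $(\Psi,Q)$ be as in \eqref{eq:PsiQ},
with $\|\Psi\|=\O_p(v_n)$ for constants $v_n>0$. Then
\[
\sup_{x\le M}\Big|\int_0^x\Big(\frac1{\Phi_n^*}-\frac1\Phi\Big)\dd Q\Big|
=\O_p\big((v_n\alpha_n/n)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Cut $[0,M]$ into $\lceil1/\alpha_n\rceil$ intervals $I_k$ of equal length. Since $\Phi$ is
Lipschitz, the monotone function $\Phi_n^*$ varies by at most $2\|\Phi_n^*-\Phi\|+\O(\alpha_n)$ on
each of them. Hence $\max_k[1/\Phi_n^*-1/\Phi]_{I_k}=\O_p(\alpha_n)$. For a large constant $c$, the
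event $\|\Psi\|\le cv_n$ has probability close to one. On this event, \eqref{eq:parts} bounds the
supremum by $\O_p(\alpha_n)\sum_k\omega(Q,I_k,cv_n)$. By Lemma~\ref{lem:chain}, the sum has mean
$\O(\alpha_n^{-1}(v_n\alpha_n/n)^{1/2})$.
\end{proof}

\begin{lemma}\label{lem:beta}
If the scheme is stable at rate $\alpha_n$, then $\hb-\beta_0=\O_p(n^{-1/2})$ and, uniformly in
$x\in[0,M]$,
\[
R_n(x)=\int_0^x\Big(\frac1{\Phi_n^*}-\frac1\Phi\Big)\dd Q_n^*+\O_p(\alpha_nn^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\ell_n$ be the log partial likelihood divided by $n$, and let
$\bar Z_n=D_n^{(1)*}/\Phi_n^*$, with $0/0=0$. Then
\[
\nabla\ell_n(\beta_0)=\frac1n\sum_iZ_i\,q_i((0,C_i^*])-\int\bar Z_n\,\dd Q_n^* .
\]
The first term is the terminal value of a martingale, with second moment at most
$n^{-1}\Lambda_0(\tau+1)\E[|Z|^2W]$. The measure $Q_n^*$ is carried by the intervals
\[
J_k=\big\{u\ge0:\ 2^{-k-1}\bar W_n<\Phi_n^*(u)\le2^{-k}\bar W_n\big\},\qquad k\ge0 .
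\]
By H\"older's inequality,
\[
\frac1n\sum_i|Z_i|W_i\{T_i^*\ge u\}\le\Phi_n^*(u)^{3/4}\Big(\frac1n\sum_i|Z_i|^4W_i\Big)^{1/4}.
\]
The supremum of the left hand side over $J_k$ bounds both the supremum and the variation of
$D_n^{(1)*}$ on $J_k$. Also $[1/\Phi_n^*]_{J_k}\le2^{k+2}/\bar W_n$. Thus
$\sup_k2^{-k/4}[\bar Z_n]_{J_k}=\O_p(1)$. From \eqref{eq:parts} and Lemma~\ref{lem:chain},
\[
\Big|\int\bar Z_n\,\dd Q_n^*\Big|
\le\O_p(1)\sum_{k\ge0}2^{k/4}\omega\big(Q_n^*,[0,\tau+1],2^{-k}\bar W_n\big)=\O_p(n^{-1/2}),
\]
so that $\nabla\ell_n(\beta_0)=\O_p(n^{-1/2})$.

By \eqref{eq:mom} and the law of large numbers, with probability tending to one,
\begin{equation}\label{eq:lip}
\|D_n^{(k)*}(\beta,\cdot)-D_n^{(k)*}\|\lesssim|\beta-\beta_0|
\qquad\text{for all }|\beta-\beta_0|\le\eta/2\text{ and }k\le2.
\end{equation}
The matrix $-\nabla^2\ell_n(\beta)$ is the integral, with respect to $N_n^*$, of the weighted
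covariance matrix of the covariates in the risk set. It dominates the part of this integral over
$[0,M]$. Put $V=D^{(2)}/\Phi-(D^{(1)}/\Phi)^{\otimes2}$. By \eqref{eq:lip} and stability, that part
equals $\int_0^MV\,\dd N_n^*+\O(|\beta-\beta_0|)+o_p(1)$, uniformly near $\beta_0$. By
\eqref{eq:parts}, Lemma~\ref{lem:chain} and stability,
$\int_0^MV\,\dd N_n^*\to\Sigma=\int_0^MV\Phi\,\dd\Lambda_0$ in probability. The matrix $\Sigma$ is
positive definite, because $V$ is continuous and $V(0)$ is positive definite. Hence, with
probability tending to one, $-\nabla^2\ell_n\ge\Sigma/2$ on a fixed ball around $\beta_0$. Since
$\ell_n$ is concave, the first claim follows.

By \eqref{eq:lip}, the second derivatives of $\beta\mapsto1/\Phi_n^*(\beta,u)$ are $\O_p(1)$,
uniformly near $\beta_0$ and in $u\le M$. Thus, uniformly in $x\le M$,
\begin{equation}\label{eq:taylor}
\Lambda_n(x)-\Lambda_0(x)=\int_0^x\frac{\dd Q_n^*}{\Phi_n^*}-(\hb-\beta_0)'A_n(x)+\O_p(n^{-1}),
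\qquad A_n(x)=\int_0^x\frac{D_n^{(1)*}}{(\Phi_n^*)^2}\,\dd N_n^*.
\end{equation}
Replacing the integrand of $A_n$ by $D^{(1)}/\Phi^2$ costs $\O_p(\alpha_n)$. Then replacing
$\dd N_n^*$ by $\Phi\,\dd\Lambda_0$ costs $\O_p(n^{-1/2}+\alpha_n)$, by \eqref{eq:parts} and
Lemma~\ref{lem:chain}. So $\|A_n-A_0\|=\O_p(\alpha_n)$, and comparison with \eqref{eq:rep} proves
the second claim.
\end{proof}

The last lemma concerns the planned data only. From now on, let $r_n=(h_n/n)^{1/2}$ and
\begin{equation}\label{eq:K}
K(x)=\sqrt{\frac2\pi}\;
\E\bigg[(1-\Delta)\{T\le x\}\,\frac{W\lambda_0(T)^{1/2}}{\Phi(T)^{3/2}}\bigg],\qquad x\in[0,M].
\end{equation}
The function $K$ is continuous and nondecreasing, and $K(x)>0$ if and only if $\PP(C\le x)>0$.
For $s\in[0,1]$, put
\[
B_i(s)=r_n^{-1}Q_n\big((C_i,C_i+sh_n]\big),\qquad \bar B_i=\sup_s|B_i(s)|,\qquad
w_i=\frac{W_i(1-\Delta_i)\{C_i\le M\}}{\Phi(C_i)^2}.
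\]
Subject $i$ does not contribute to $Q_n$ beyond $C_i$. Doob's inequality in study time therefore gives
\begin{equation}\label{eq:doob}
\E[\bar B_i^2\mid X_i,C_i,Z_i]\lesssim1 .
\end{equation}

\begin{lemma}\label{lem:lln}
Let $h_n\to0$ and $nh_n\to\infty$. Let $\zeta_i=\zeta(C_i,U_i)\in[0,1]$, where $\zeta$ is a fixed
measurable function and the $U_i$ are independent uniform variables, independent of the sample.
Then, for either sign,
\[
\sup_{x\le M}\bigg|\frac1n\sum_{i=1}^n\zeta_iw_i\{C_i\le x\}\sup_s(\pm B_i(s))
-\int_0^x\E\zeta(u,U_1)\,\dd K(u)\bigg|=o_p(1).
\]
\end{lemma}

\begin{proof}
Both terms are nondecreasing in $x$ and the second is continuous, so we may fix $x$. Call the
summands $H_{ni}$. They are exchangeable, and bounded in $L_2$ by \eqref{eq:doob}.

Condition on $(X_j,C_j,Z_j,U_j)$, $j=1,2$, where $C_1\ne C_2$ almost surely. Removing these two
subjects from $Q_n$ changes $B_1$ and $B_2$ by $\O(1/(nr_n))=\O((nh_n)^{-1/2})$. For large $n$, the
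two processes are then increments of one martingale over disjoint intervals. Their jumps have size
$(nh_n)^{-1/2}\to0$, and their predictable variations are
\[
\frac1{h_n}\int_{C_j}^{C_j+sh_n}\Phi_n\lambda_0\,\dd u+o(1)\ \to\ s\,\Phi(C_j)\lambda_0(C_j)
\]
in probability. The martingale functional central limit theorem, applied to their concatenation,
shows that $B_1$ and $B_2$ converge jointly to independent Brownian motions with these variances.

Unconditionally, $(H_{n1},H_{n2})$ therefore converges in distribution to a pair of independent
copies of some variable $H$. The maximum of standard Brownian motion on $[0,1]$ has mean
$\sqrt{2/\pi}$, so $\E H$ is the integral in the statement. For each constant $L$, exchangeability
and bounded convergence give $n^{-1}\sum_i(H_{ni}\wedge L)\to\E(H\wedge L)$ in $L_2$. The
truncation error has mean $\O(1/L)$, uniformly in $n$. Now let $L\to\infty$.
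\end{proof}

We can now state the upper bound and the result that shows it to be exact.

\begin{theorem}\label{th:upper}
Assume (A1)--(A3) and let $M\in(0,\tau)$. For every scheme that is stable at rate $\alpha_n$,
\[
\|R_n\|=\O_p\big((\alpha_n/n)^{1/2}\big).
\]
\end{theorem}

\begin{proof}
Combine Lemma~\ref{lem:beta} with Lemma~\ref{lem:cross}, taking $Q=Q_n^*$ and $v_n=1$.
\end{proof}

\begin{theorem}\label{th:exact}
Assume (A1)--(A3), and let $M\in(0,\tau)$, $h_n\to0$ and $r_n=(h_n/n)^{1/2}$. With $K$ from
\eqref{eq:K}, let $\mathcal K$ be the set of functions $\rho$ on $[0,M]$ such that
\[
\rho(0)=0,\qquad |\rho(y)-\rho(x)|\le K(y)-K(x)\quad\text{for }x\le y .
\]
\begin{enumerate}
\item[(i)] For every scheme with window $h_n$, $\|R_n\|=\O_p(n^{-1}+r_n)$.
\end{enumerate}
If, moreover, $nh_n\to\infty$, then the following statements hold.
\begin{enumerate}
\item[(ii)] For every scheme with window $h_n$,
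$\inf_{\rho\in\mathcal K}\|r_n^{-1}R_n-\rho\|=o_p(1)$.
\item[(iii)] For every $\rho\in\mathcal K$, there is a one-look scheme with window $h_n$ such that
$\|r_n^{-1}R_n-\rho\|=o_p(1)$.
\item[(iv)] If also $\lambda_0$ is Lipschitz and $nh_n^3\to0$, the limit $\rho=K$ is attained by a
one-look scheme that uses only the $C_i$ and the observed failure times, and no parameter of the model.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\alpha_n=h_n+n^{-1/2}$. The pair $\Phi_n^+=\Phi_n^*-\Phi_n$, $Q_n^+=Q_n^*-Q_n$ is of the form
\eqref{eq:PsiQ}, with $(C_i',C_i'')=(C_i,C_i^*)$, and $\|\Phi_n^+\|=\O_p(\alpha_n)$. On the event
$\Phi_n(M)>0$, whose probability tends to one, the integral in Lemma~\ref{lem:beta} equals
\begin{equation}\label{eq:three}
\int_0^x\Big(\frac1{\Phi_n}-\frac1\Phi\Big)\dd Q_n
+\int_0^x\Big(\frac1{\Phi_n^*}-\frac1\Phi\Big)\dd Q_n^+
-\int_0^x\frac{\Phi_n^+}{\Phi_n^*\Phi_n}\,\dd Q_n .
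\end{equation}
The first term, with integrand zero where $\Phi_n=0$, is a local martingale in study time. Its
predictable variation at $M$ is $\O_p(n^{-1}\|\Phi_n-\Phi\|^2)=\O_p(n^{-2})$. By Lenglart's
inequality, this term is uniformly $\O_p(n^{-1})$. By Lemma~\ref{lem:cross} with $v_n=\alpha_n$, the
second term is uniformly $\O_p(\alpha_nn^{-1/2})$, and $\alpha_nn^{-1/2}=n^{-1}+r_nh_n^{1/2}$.
The third integral equals
\[
\frac1n\sum_iW_i(1-\Delta_i)\{C_i\le x\}\int_{(C_i,\,T_i^*\wedge x]}\frac{\dd Q_n}{\Phi_n^*\Phi_n}.
\]
On $I=(C_i,(C_i+h_n)\wedge M]$ we have $\omega(Q_n,I)\le2r_n\bar B_i$. As in the proof of
Lemma~\ref{lem:cross}, we also have $[1/(\Phi_n^*\Phi_n)-\Phi(C_i)^{-2}]_I=\O_p(\alpha_n)$,
uniformly in $i$. Since $n^{-1}\sum_iW_i\bar B_i=\O_p(1)$ by \eqref{eq:doob}, inequality
\eqref{eq:parts} yields, uniformly in $x\le M$,
\begin{equation}\label{eq:main}
R_n(x)=-\frac{r_n}n\sum_iw_i\{C_i\le x\}B_i\Big(\frac{(T_i^*\wedge x)-C_i}{h_n}\Big)
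+\O_p(n^{-1})+o_p(r_n).
\end{equation}
Together with \eqref{eq:doob}, this proves (i).

Now let $nh_n\to\infty$, so that $n^{-1}=o(r_n)$. The truncation at $x$ inside $B_i$ matters only
if $x-h_n<C_i\le x$. By Lemma~\ref{lem:lln} with $\zeta=1$ and the continuity of $K$, the average
$n^{-1}\sum_iw_i\bar B_i\{x-h_n<C_i\le x\}$ is uniformly $o_p(1)$. Hence
\begin{equation}\label{eq:G}
\|r_n^{-1}R_n-G_n\|=o_p(1),\qquad
G_n(x)=-\frac1n\sum_iw_i\{C_i\le x\}B_i\Big(\frac{T_i^*-C_i}{h_n}\Big).
\end{equation}
By Lemma~\ref{lem:lln} again, there is $\gamma_n=o_p(1)$ such that
$|G_n(y)-G_n(x)|\le|K(y)-K(x)|+\gamma_n$ for all $x,y$. The function
$\rho_n(x)=\inf_y\big(G_n(y)+|K(x)-K(y)|\big)$ satisfies $\|\rho_n-G_n\|\le\gamma_n$ and
$\rho_n-\rho_n(0)\in\mathcal K$. Since $G_n(0)=0$, this proves (ii).

For (iii), write $\rho(x)=\int_0^x\psi\,\dd K$ with $|\psi|\le1$. Let $\sigma_i=1$ if
$U_i\le(1+\psi(C_i))/2$, and $\sigma_i=-1$ otherwise. Enumerate the rationals in $[0,1]$, and let
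$s_i$ be the first one with
\[
-\sigma_iB_i(s_i)\ge\sup_s(-\sigma_iB_i(s))-n^{-1}.
\]
It exists because $B_i$ is right continuous. As $B_i$ is a function of $\mathcal D_n$, the times
$C_i^*=C_i+s_ih_n$ form a one-look scheme. If $w_i>0$, the argument of $B_i$ in \eqref{eq:G} is
$s_i$, unless $C_i<X_i\le C_i+h_n$. These exceptions are negligible, since by \eqref{eq:doob}
\[
\E\big[w_i\bar B_i\{C_i<X_i\le C_i+h_n\}\big]\lesssim h_n\E W^2 .
\]
Thus $G_n(x)=n^{-1}\sum_i\sigma_iw_i\{C_i\le x\}\sup_s(-\sigma_iB_i(s))+o_p(1)$, uniformly in $x$.
Apply Lemma~\ref{lem:lln} with $\zeta_i=\{\sigma_i=1\}$ and with $\zeta_i=\{\sigma_i=-1\}$, and
subtract. This gives $\|G_n-\rho\|=o_p(1)$.

For (iv), take $\sigma_i=1$ and select $s_i$ in the same way from
\[
\hat B_i(s)=r_n^{-1}\Big(N_n\big((C_i,C_i+sh_n]\big)-sh_n\hat f_i\Big),\qquad
\hat f_i=\frac{N_n\big((C_i,C_i+d_n]\big)}{d_n},
\]
where $d_n=(h_n/n)^{1/4}$. For large $n$ we have $h_n\le d_n\le\tau-M$. The mean measure of $N_n$
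has the Lipschitz density $\Phi\lambda_0$. Given subject $i$, with $C_i\le M$, the mean of
$|\Phi_n(u)\lambda_0(u)-\hat f_i|$ is therefore $\lesssim d_n+(nd_n)^{-1/2}$, for
$C_i<u\le C_i+h_n$. Integrating over $u$ gives
\[
\E\Big[\sup_s|\hat B_i(s)-B_i(s)|\Bigm|X_i,C_i,Z_i\Big]
\lesssim(nh_n)^{1/2}\big(d_n+(nd_n)^{-1/2}\big)=(nh_n^3)^{1/4}+(nh_n^3)^{1/8}\to0 .
\]
Hence $n^{-1}\sum_iw_i\big(B_i(s_i)-\inf_sB_i(s)\big)=o_p(1)$, and the proof of (iii) applies.
\end{proof}

Suppose that $\PP(C\le M)>0$. The choice $h_n=\alpha_n$ in (iii) shows that
Theorem~\ref{th:upper} is exact for every $\alpha_n$. In particular, there is a one-look scheme,
stable at rate $n^{-1/2}$, for which
\[
\sup_{x\le M}\big|n^{3/4}R_n(x)-K(x)\big|\to0\quad\text{in probability.}
\]
By (ii), no scheme with the same window gives a larger limit. Part (i), and part (iii) applied along
a subsequence, show that $\|R_n\|=\O_p(n^{-1})$ for all schemes with window $h_n$ if and only if
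$nh_n$ is bounded. The effect does not come from defining $\xi$ through the planned censoring.
By \eqref{eq:mart}, a deterministic change of order $h_n$ in $\Phi$ or $A_0$ alters $R_n(x)$ only
by $\O_p(h_nn^{-1/2})=o_p(r_n)$.

The example also shows why the rate $n^{-1}$ needs more than an entropy bound for monotone
functions. In the proof of Lemma~2 of Lopuha\"a and Nane (2013), the bracketing integral of a
class with envelope of order $\alpha$ is treated as bounded when $\alpha\to0$. Their entropy
estimate bounds it only by a multiple of $\alpha^{-1/2}$, which leads to $(\alpha/n)^{1/2}$, as in
Theorem~\ref{th:upper}. Their rate for $R_n$ is nevertheless correct. It is the case $C_i^*=C_i$
of (i), where it comes from the martingale property in study time of the first term in
\eqref{eq:three}.

Their application to isotonic estimation asks for $\|R_n\|=o_p(n^{-2/3})$, and this can fail once
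$h_n\ge n^{-1/3}$. However, the oscillation of $R_n$ over a deterministic interval $I\subset[0,M]$
of length $\O(n^{-1/3})$ is $o_p(n^{-2/3})$ under every stable scheme. This follows from
\eqref{eq:taylor} and \eqref{eq:parts}, because $[1/\Phi_n^*-1/\Phi]_I=o_p(1)$,
$\omega(Q_n^*,I)=\O_p(n^{-2/3})$, and $A_n$ and $A_0$ vary by $\O_p(n^{-1/3})$ on $I$.
\vskip 4mm

\noindent 4. A LOWER BOUND FOR ALL ESTIMATORS

One may ask whether a corrected estimator satisfies \eqref{eq:rep} with a smaller remainder. Keep
$\beta_0$ and the distribution of $(C,Z)$ fixed, and let $\mathcal H_n$ be the set of continuous
baseline hazards $\lambda$ on $[0,\tau+1]$ with $\sup|\lambda-\lambda_0|\le(nh_n)^{-1/2}$. A
subscript $\lambda$ means that a quantity is computed with $\lambda$ in place of $\lambda_0$. For
fixed $x$, put
\[
L_n(\lambda)=\Lambda_\lambda(x)+\frac1n\sum_{i=1}^n\xi_\lambda(T_i^*,\Delta_i^*,Z_i;x)
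-(\hb-\beta_0)'A_\lambda(x).
\]
An estimator $\tilde\Lambda_n$ is a measurable function of
$(T_i^*,\Delta_i^*,Z_i,C_i,C_i^*)_{i\le n}$, and its remainder is $\tilde\Lambda_n-L_n(\lambda)$.
It may use $\beta_0$, $\lambda_0$, $h_n$ and the distribution of $(C,Z)$. It may not use $\lambda$
or the rule that produced the $C_i^*$.

The proofs of Lemmas~\ref{lem:chain}--\ref{lem:beta} and of Theorem~\ref{th:exact}(i) involve the
hazard only through an upper bound for it and lower bounds for $\Phi(M)$ and $\Sigma$. If
$nh_n\to\infty$, these bounds are uniform over $\mathcal H_n$ for large $n$. Hence $\hb$ is
consistent and the Breslow estimator has remainder $\O_p(r_n)$, uniformly over $\mathcal H_n$ and
over schemes with window $h_n$. The next theorem shows that this order is the best possible.

\begin{theorem}\label{th:minimax}
Assume (A1)--(A3). Let $h_n\to0$ and $nh_n\to\infty$, and let $x\le M<\tau$ satisfy
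$\PP(C\le x)>0$. There is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\Lambda_n}\ \sup\
\PP\Big(|\tilde\Lambda_n-L_n(\lambda)|\ge c\,(h_n/n)^{1/2}\Big)\ge\frac13,
\]
where the supremum runs over all true hazards $\lambda\in\mathcal H_n$ and all one-look schemes
with window $h_n$.
\end{theorem}

\begin{proof}
Write $h=h_n$, and let $I_k=((k-1)h,kh]$ for $k\le m=\lfloor x/h\rfloor$. Fix $\kappa\in(0,1]$;
the constants in $\lesssim$ will not depend on $\kappa$. For $\theta\in\{-1,1\}^m$, define
\[
\lambda_\theta(u)=\lambda_0(u)+\kappa(nh)^{-1/2}\theta_k\sin(2\pi u/h),\qquad u\in I_k,
\]
and $\lambda_\theta=\lambda_0$ elsewhere. For large $n$ these hazards belong to $\mathcal H_n$ and
are bounded away from zero. We abbreviate the subscript $\lambda_\theta$ to $\theta$. The difference
$\Gamma=\Lambda_\theta-\Lambda_0$ vanishes outside the cells, and
\[
\Gamma(u)=\pi^{-1}\kappa r_n\theta_k\sin^2(\pi u/h),\qquad u\in I_k .
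\]
A vector $\sigma\in\{-1,1\}^m$ determines censoring times as follows: $C_i^*=kh$ if $C_i\in I_k$
and $\sigma_k=1$, and $C_i^*=C_i$ otherwise. Draw $\theta$ uniformly, generate the sample with hazard
$\lambda_\theta$, and consider two ways of choosing $\sigma$:
\begin{description}
\item Under $\PP_1$, $\sigma=\theta$.
\item Under $\PP_2$, $\sigma$ is an independent draw from the posterior of $\theta$ given
$\mathcal D_n$.
\end{description}
Given $\theta$, both are one-look schemes with window $h$. The pair $(\mathcal D_n,\sigma)$ has the
same distribution under $\PP_1$ and $\PP_2$. The likelihood of $\mathcal D_n$ is a product of
factors that each involve one $\theta_k$. The posterior is therefore a product measure, and we
write $\mu_k=\E[\theta_k\mid\mathcal D_n]$.

We first show that the two experiments are close. If one subject is observed over an interval
$J$, the Kullback--Leibler divergence between the hazards $W\lambda$ and $W\tilde\lambda$ is at most
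\[
W\int_J\Big(\lambda\log\frac{\lambda}{\tilde\lambda}-\lambda+\tilde\lambda\Big)\dd u
\le W\int_J\frac{(\lambda-\tilde\lambda)^2}{\tilde\lambda}\,\dd u .
\]
Changing one coordinate of $\theta$ thus contributes a divergence $\lesssim\kappa^2W_i/n$ for
subject $i$. Given $(\theta,\mathcal D_n,\sigma)$, the additional observations are independent,
and each is confined to one cell. Their joint distributions for any two values of $\theta$
therefore have divergence $\lesssim\kappa^2\bar W_n$. Let $\mathcal D_n^*$ consist of
$\mathcal D_n$, $\sigma$ and the additional observations. By convexity of the divergence, the
chain rule and Pinsker's inequality,
\begin{equation}\label{eq:tv}
|\PP_1(\mathcal A)-\PP_2(\mathcal A)|\lesssim\kappa
\quad\text{for all events $\mathcal A$ determined by $\mathcal D_n^*$.}
\end{equation}
Similarly, changing $\theta_k$ changes the distribution of $\mathcal D_n$ by a divergence
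$\lesssim\kappa^2$. By convexity, the mutual information between $\theta_k$ and $\mathcal D_n$ is
$\lesssim\kappa^2$. By Pinsker's inequality it is at least $\E\mu_k^2/2$, so that
\begin{equation}\label{eq:mu}
\E\mu_k^2\lesssim\kappa^2 .
\end{equation}

Next we compare $L_n(\lambda_\theta)$ with the statistic $L_n(\lambda_0)$. The following bounds
are uniform in $\theta$ and hold in both experiments. Since $\|\Gamma\|\le r_n$, we have
$\|D_\theta^{(k)}-D^{(k)}\|=\O(r_n)$ by \eqref{eq:mom}. Integration by parts then gives
$A_\theta(x)-A_0(x)=\O(r_n)$. As $\hb$ is consistent,
\[
L_n(\lambda_\theta)-L_n(\lambda_0)
=\int_0^x\Big(\frac1{\Phi_\theta}-\frac1\Phi\Big)(\dd N_n^*-\Phi_n^*\,\dd\Lambda_\theta)
-\int_0^x\frac{\Phi_n^*-\Phi}{\Phi}\,\dd\Gamma+o_p(r_n).
\]
The first integral is $\O_p(r_nn^{-1/2})$, by \eqref{eq:mart} applied given $\theta$. In the
second, write
\[
\Phi_n^*-\Phi=(\Phi_\theta-\Phi)+(\Phi_n-\Phi_\theta)+\Phi_n^+ .
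\]
The first part contributes $\O(r_n(nh)^{-1/2})$. The second contributes the centered average of the
variables $W_i\int_0^{T_i\wedge x}\dd\Gamma/\Phi$. These are independent given $\theta$ and bounded
by $\O(r_n)W_i$, so the contribution is $\O_p(r_nn^{-1/2})$. In the third part, a subject with
$C_i\in I_k$, $\sigma_k=1$ and $X_i>kh$ contributes
\[
\frac{W_i}n\int_{C_i}^{kh}\frac{\dd\Gamma}{\Phi}
=-\frac{W_i}n\Big(\frac{\Gamma(C_i)}{\Phi(C_i)}+\O(r_nh)\Big).
\]
The subjects with $C_i<X_i\le C_i+h$ contribute $\O_p(r_nh)$ in total. Consequently,
\begin{equation}\label{eq:diff}
L_n(\lambda_\theta)-L_n(\lambda_0)=\kappa r_n\sum_{k=1}^mb_k\theta_k\{\sigma_k=1\}+o_p(r_n),
\end{equation}
where the $b_k$ are the nonnegative functions of $\mathcal D_n$ given by
\[
b_k=\frac1{\pi n}\sum_{i=1}^nW_i(1-\Delta_i)\{C_i\in I_k\}\frac{\sin^2(\pi C_i/h)}{\Phi(C_i)} .
\]
By (A3), $\E b_k^2\lesssim h^2+h/n\lesssim h^2$. By Chebyshev's inequality and the
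Riemann--Lebesgue lemma,
\[
\sum_{k=1}^mb_k\to b=\frac1{2\pi}\,
\E\bigg[\frac{W\e^{-W\Lambda_0(C)}\{C\le x\}}{\Phi(C)}\bigg]>0\quad\text{in probability.}
\]

Put $F_n=L_n(\lambda_0)+\kappa r_n\sum_kb_k\{\sigma_k=1\}$, which is a function of
$\mathcal D_n^*$. Then \eqref{eq:diff} reads
\[
L_n(\lambda_\theta)=F_n-2\kappa r_nS_n+o_p(r_n),\qquad
S_n=\sum_{k=1}^mb_k\{\sigma_k=1,\ \theta_k=-1\}.
\]
Under $\PP_1$, $S_n=0$. Under $\PP_2$, given $\mathcal D_n$, the variable $S_n$ has mean
$\frac14\sum_kb_k(1-\mu_k^2)$ and variance at most $\sum_kb_k^2=\O_p(h)$. By \eqref{eq:mu},
\[
\E\sum_kb_k\mu_k^2\le\sum_k(\E b_k^2)^{1/2}(\E\mu_k^2)^{1/2}\lesssim\kappa .
\]
Markov's inequality now gives $\limsup_n\PP_2(S_n<b/8)\lesssim\kappa$.

Finally, take any estimator. Let $\mathcal A$ be the event that
$\tilde\Lambda_n>F_n-\kappa br_n/8$, and let $\mathcal B$ be the event that
$|\tilde\Lambda_n-L_n(\lambda_\theta)|\ge\kappa br_n/10$. With $o(1)$ terms that do not depend on
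the estimator,
\[
\PP_1(\mathcal B)\ge1-\PP_1(\mathcal A)-o(1),\qquad
\PP_2(\mathcal B)\ge\PP_2(\mathcal A)-\PP_2(S_n<b/8)-o(1).
\]
By \eqref{eq:tv}, we can fix $\kappa$ so small that $\PP_1(\mathcal B)+\PP_2(\mathcal B)\ge2/3$ for
large $n$. Each of these two probabilities is an average over $\theta$ of probabilities that
occur in the supremum. This proves the theorem with $c=\kappa b/10$.
\end{proof}

Under $\PP_1$, the observations are independent and identically distributed given $\theta$. Under
$\PP_2$, one and the same rule is used for all $\theta$. An estimator whose remainder is uniformly
$o_p(r_n)$ for these independent samples is thus defeated by a single adaptive rule. The hazards
$\lambda_\theta$ oscillate on the scale of the window. The theorem does not exclude a better
remainder when the rule is known or when the hazard is restricted to a smoothness class.
\vskip 4mm

\noindent REFERENCES

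\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
\everypar{\hangindent=1.5em}

Andersen, P.~K., Borgan, {\O}., Gill, R.~D., Keiding, N. (1993). {\it Statistical Models Based on
Counting Processes}. New York: Springer.

Bilias, Y., Gu, M., Ying, Z. (1997). Towards a general asymptotic theory for Cox model with
staggered entry. {\it Ann. Statist.} 25:662--682.

Cox, D.~R. (1972). Regression models and life-tables (with discussion). {\it J. Roy. Statist. Soc.
Ser. B} 34:187--220.

Lo, S.~H., Mack, Y.~P., Wang, J.~L. (1989). Density and hazard rate estimation for censored data
via strong representation of the Kaplan--Meier estimator. {\it Probab. Th. Rel. Fields}
80:461--473.

Lo, S.~H., Singh, K. (1985). The product-limit estimator and the bootstrap: Some asymptotic
representations. {\it Probab. Th. Rel. Fields} 71:455--465.

Lopuha\"a, H.~P., Nane, G.~F. (2013). An asymptotic linear representation for the Breslow
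estimator. {\it Comm. Statist. Theory Methods} 42:1314--1324. arXiv:1505.02570.

Luo, X., Xu, G., Ying, Z. (2013). Sequential analysis of Cox model under response dependent
allocation. {\it Statist. Sinica} 23:1761--1774.

Ritov, Y., Bickel, P.~J. (1990). Achieving information bounds in non and semiparametric models.
{\it Ann. Statist.} 18:925--938.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A.~W. (2009). Semiparametric minimax
rates. {\it Electron. J. Stat.} 3:1305--1321.

R\"uhl, J., Beyersmann, J., Friedrich, S. (2023). General independent censoring in event-driven
trials with staggered entry. {\it Biometrics} 79:1737--1748.

Sellke, T., Siegmund, D. (1983). Sequential analysis of the proportional hazards model.
{\it Biometrika} 70:315--326.

Slud, E.~V. (1984). Sequential linear rank tests for two-sample censored survival data.
{\it Ann. Statist.} 12:551--571.

Thompson, W.~R. (1933). On the likelihood that one unknown probability exceeds another in view of
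the evidence of two samples. {\it Biometrika} 25:285--294.

Tsiatis, A.~A. (1981). A large sample study of Cox's regression model. {\it Ann. Statist.}
9:93--108.

van der Vaart, A.~W., Wellner, J.~A. (1996). {\it Weak Convergence and Empirical Processes}.
New York: Springer.

\endgroup

\end{document}
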